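# The SORAS preconditioner for non-self-adjoint or indefinite problems: a sharp commutator threshold and its removal under coercivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The analysis of the one-level SORAS preconditioner by Bonazzoli, Claeys, Nataf and Tournier gives a GMRES estimate only if the partition of unity nearly commutes with the local matrices. Under a subset of their assumptions, we relax this smallness condition to a threshold whose constant cannot be increased. We then remove the condition when the global and local matrices are coercive, possibly after a diagonal scaling. This needs two further assumptions: the local matrices agree with the global one by columns as well as by rows, and certain diagonal matrices have bounded inverses. The rate involves no continuity constant. The iteration bound is exponential in the commutator constant, and algebraic examples show that this is unavoidable. For the reaction-convection-diffusion equation with positive effective reaction, we obtain convergence for every overlap and convection field, uniformly in the mesh size and as the viscosity vanishes. For a convection-dominated flow crossing $N$ strips, under a mesh condition, we obtain $O(N+\log(1/\mathrm{tol}))$ iterations, even for zero or slightly negative reaction.

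**Keywords:** domain decomposition, preconditioners, GMRES, field of values, reaction-convection-diffusion equation

## 1 Introduction

For a non-self-adjoint or indefinite system, the eigenvalues of the preconditioned matrix do not determine the behaviour of GMRES. Most analyses of domain decomposition methods therefore show that the field of values stays away from the origin.

This is the case for the Symmetrized Optimized Restricted Additive Schwarz (SORAS) preconditioner, proposed in [12] and studied for positive definite problems in [10]. Graham, Spence and Zou [9] analyzed it for the Helmholtz equation. Bonazzoli, Claeys, Nataf and Tournier [2, Theorem 3.1] extended their argument to generic systems, and we know of no stronger general result for the one-level method. Their lower bound is positive only if two commutators are small. For a reaction-convection-diffusion equation with reaction $\tilde c$, velocity $\mathbf a$ and viscosity $\nu$, this requires an overlap much larger than $|\mathbf a|/\tilde c$, $\sqrt{\nu/\tilde c}$ and the mesh size. The experiments in [2, 3] show convergence far outside that regime.

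This article improves that theorem in three ways. All iteration bounds concern unrestarted, left-preconditioned GMRES in a weighted norm.

1. With one assumption fewer, Theorem 3.1 bounds the field of values on a range of commutator constants that is larger by a factor of at least $3^d$ for box decompositions. Just above the new threshold the preconditioner can be zero (Proposition 3.6).
2. Theorem 3.3, the main result, has no smallness condition. It assumes coercivity, column consistency and a bound on the inverses of some diagonal matrices. It needs no bound on the skew-Hermitian parts. Its iteration count is exponential in the commutator constant, and so is the worst case (Proposition 3.7).
3. For reaction-convection-diffusion with $\tilde c$ bounded away from zero, every overlap is allowed and the rate is uniform as $\nu\to0$ (Corollary 4.7). For convection-dominated flows without recirculation, under a mesh condition, the reaction may vanish or be slightly negative. On $N$ strips transversal to the flow, the count is then linear in $N$ (Corollary 4.8).

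GMRES bounds that allow the origin in the field of values were given by Crouzeix and Greenbaum [7] and applied in [5] to mildly non-symmetric systems. The bounds of Spillane [17] for Hermitian preconditioners deteriorate as the skew-Hermitian part grows. The results of [4, 15] rely on spectral coarse spaces. Stationary Schwarz iterations for convection-diffusion were analyzed in [13, 14].

We borrow several ideas. The splitting (3.2) comes from [2, 9]. It is classical that a product of two coercive matrices has no eigenvalue on the negative real axis. The new step is to quantify this, with a resolvent bound, through commutators instead of continuity constants. Resolvents and conformal maps are standard tools for Krylov methods [8, 16], as are exponential weights for convection problems [11].

Section 2 fixes the notation and recalls the bound of [2]. Section 3 contains the general results and the examples showing their sharpness. Section 4 treats the reaction-convection-diffusion equation.

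## 2 Setting

Let $A\in\mathbb C^{n\times n}$ discretize a problem on $\Omega=\bigcup_{j=1}^N\Omega_j$. Each subdomain carries a Boolean restriction matrix $R_j$ of size $n_j\times n$, a local matrix $B_j$, and a non-negative diagonal matrix $D_j$, with $\sum_jR_j^TD_jR_j=I$. We set
$$
M^{-1}=\sum_{j=1}^NR_j^TD_jB_j^{-1}D_jR_j,\qquad T=M^{-1}A,\qquad S=\sum_{j=1}^NR_j^TD_j^2R_j .
$$
The matrix $M^{-1}$ is the SORAS preconditioner, and $S$ is diagonal.

Write $(V,W)=W^*V$. Hermitian positive definite matrices $F_\Omega$ and $F_{\Omega_j}$ define the norms $\|V\|_\Omega^2=(F_\Omega V,V)$ and $\|W\|_{\Omega_j}^2=(F_{\Omega_j}W,W)$. The preconditioned residuals of weighted GMRES satisfy
$$
\|\mathbf r_m\|_\Omega=\min\{\|q(T)\mathbf r_0\|_\Omega:\ \deg q\le m,\ q(0)=1\}. \tag{2.1}
$$

**Assumption 2.1.** There are constants $\Lambda_1\ge1$ and $C_{D,j},C_{DB,j},C_{DF,j},C_{\mathrm{stab},j}\ge0$ such that, for all $j$, all $V\in\mathbb C^n$ and all $U,W\in\mathbb C^{n_j}$,
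$$
D_jR_jA=D_jB_jR_j,\qquad D_jR_jF_\Omega=D_jF_{\Omega_j}R_j, \tag{2.2}
$$
$$
\sum_j\|R_jV\|_{\Omega_j}^2\le\Lambda_1\|V\|_\Omega^2,\qquad \|D_jW\|_{\Omega_j}\le C_{D,j}\|W\|_{\Omega_j}, \tag{2.3}
$$
$$
\begin{aligned}
|([D_j,B_j]U,W)|&\le C_{DB,j}\|U\|_{\Omega_j}\|W\|_{\Omega_j},\\
|([D_j,F_{\Omega_j}]U,W)|&\le C_{DF,j}\|U\|_{\Omega_j}\|W\|_{\Omega_j},
\end{aligned} \tag{2.4}
$$
$$
\|U\|_{\Omega_j}\le C_{\mathrm{stab},j}\max_{W\ne0}\frac{|(B_jU,W)|}{\|W\|_{\Omega_j}}. \tag{2.5}
$$

Here $[\cdot,\cdot]$ is the commutator. We abbreviate
$$
K=\max_jC_{\mathrm{stab},j}C_{DB,j},\qquad C_D=\max_jC_{D,j},\qquad C_{DF}=\max_jC_{DF,j}.
$$

In [2, Theorem 3.1] it is also assumed that $\|\sum_jR_j^TW^j\|_\Omega^2\le\Lambda_0\sum_j\|W^j\|_{\Omega_j}^2$ for all local vectors $W^j$. The conclusions there are the upper bound (3.4) below with $\sqrt{\Lambda_0\Lambda_1}$ in place of $\Lambda_1$, and
$$
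\begin{aligned}
\frac{|(F_\Omega V,TV)|}{\|V\|_\Omega^2}\ge\frac1{\Lambda_0}&-\Lambda_1\max_j\{C_{D,j}C_{\mathrm{stab},j}C_{DB,j}\}\\
&-\Lambda_1\max_j\{C_{DF,j}(C_{\mathrm{stab},j}C_{DB,j}+C_{D,j})\}.
\end{aligned} \tag{2.6}
$$

## 3 General theory

We work on the product space $X=\prod_j\mathbb C^{n_j}$. Let $D,B,F$ be block diagonal with blocks $D_j,B_j,F_{\Omega_j}$, let $RV=(R_jV)_j$, and put
$$
J=DR,\qquad Z=[D,B],\qquad \gamma=\sqrt{\Lambda_1}\,C_D,\qquad\kappa=\sqrt{\Lambda_1}\,K .
$$
The inner product of $X$ is $\langle x,y\rangle=(Fx,y)$. In the proofs, $\|\cdot\|$ is the weighted norm of $X$ or of $\mathbb C^n$, and $\|f\|_*=\max_{\|v\|=1}|(f,v)|$ is its dual norm.

We have $J^TR=I$, $J^TJ=S$ and $M^{-1}=J^TB^{-1}J$. By (2.2),
$$
JA=BJ+ZR,\qquad (F_\Omega V,J^Ty)=\langle RV,Dy\rangle . \tag{3.1}
$$
The first identity gives
$$
T=J^T(D+B^{-1}Z)R . \tag{3.2}
$$
By (2.4) and (2.5), the $j$-th block of $B^{-1}Z$ has norm at most $C_{\mathrm{stab},j}C_{DB,j}$. By (2.3), $\|R\|\le\sqrt{\Lambda_1}$ and $\|J\|\le\gamma$. Duality and the second identity in (3.1) then give
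$$
\|R^Ty\|_*\le\sqrt{\Lambda_1}\|y\|_*,\qquad\|J^Ty\|_*\le\gamma\|y\|_*,\qquad \|J^Ty\|\le\gamma\|y\|,\qquad\|S\|\le\gamma^2. \tag{3.3}
$$

**Theorem 3.1.** *Under Assumption 2.1,*
$$
\|T\|_\Omega\le\Lambda_1\max_j\{C_{D,j}(C_{\mathrm{stab},j}C_{DB,j}+C_{D,j})\}. \tag{3.4}
$$
*If moreover $\Lambda_1(K+\frac12C_{DF})<1$, then for all $V\neq0$*
$$
\boxed{\ \frac{\operatorname{Re}(F_\Omega V,TV)}{\|V\|_\Omega^2}\ge\frac1{\Lambda_1}\Bigl(1+\tfrac12\Lambda_1C_{DF}\Bigr)\Bigl(1-\Lambda_1\bigl(K+\tfrac12C_{DF}\bigr)\Bigr)>0 .\ } \tag{3.5}
$$

**Remark 3.2.** The geometric constants of [2] satisfy $\Lambda_1\le\Lambda_0$, with $\Lambda_1=2^d$ and $\Lambda_0=3^d$ for boxes. Also, $C_{D,j}\ge1$ as soon as $D_j$ has an entry equal to $1$. In that situation the right-hand side of (2.6) is at most $1/\Lambda_0-\Lambda_1(K+C_{DF})$, so it can be positive only if $\Lambda_0\Lambda_1(K+C_{DF})<1$. Whenever it is positive, it is at most the bound in (3.5), which equals $1/\Lambda_1-K-\Lambda_1C_{DF}(K/2+C_{DF}/4)$.

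*Proof of Theorem 3.1.* By (3.1) and (3.2),
$$
(F_\Omega V',TV)=\langle RV',D(D+B^{-1}Z)RV\rangle\quad\text{for all }V,V',
$$
and (3.4) follows.

The adjoint of $D$ in $X$ is $D^\dagger=F^{-1}DF$. Set $D_\pm=(D^\dagger\pm D)/2$. Since $2D_-=F^{-1}[D,F]$, we have $\|D_-\|\le C_{DF}/2$. Let $\|V\|=1$ and $x=RV$, and put
$$
p=\|D_+x\|,\qquad q=\tfrac12\sqrt{\Lambda_1}\,C_{DF}\ge\|D_-x\| .
$$
As $V=J^Tx$, (3.1) gives $1=\langle x,Dx\rangle$. Taking real parts, $1=\langle D_+x,x\rangle\le p\sqrt{\Lambda_1}$. Next,
$$
\begin{aligned}
\operatorname{Re}(F_\Omega V,TV)&=\operatorname{Re}\bigl\langle(D_++D_-)x,\ (D_+-D_-)x+B^{-1}Zx\bigr\rangle\\
&\ge p^2-q^2-(p+q)\kappa=(p+q)(p-q-\kappa).
\end{aligned}
$$
For $p\ge\Lambda_1^{-1/2}$ both factors are positive and increasing in $p$. The value at $p=\Lambda_1^{-1/2}$ is the bound in (3.5). ∎

The next theorem places no restriction on the size of $K$ or $C_{DF}$.

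**Theorem 3.3.** *Let Assumption 2.1 hold with $C_{\mathrm{stab},j}=C_{\mathrm{stab}}$ for all $j$. Suppose that, for all $j$, $V$ and $W$,*
$$
AR_j^TD_j=R_j^TB_jD_j, \tag{3.6}
$$
$$
\|V\|_\Omega^2\le C_{\mathrm{stab}}\operatorname{Re}(AV,V),\qquad\|W\|_{\Omega_j}^2\le C_{\mathrm{stab}}\operatorname{Re}(B_jW,W), \tag{3.7}
$$
*and let $C_S$ satisfy*
$$
\|((1-s)S+sI)^{-1}\|_\Omega\le C_S\quad\text{for all }s\in[0,1]. \tag{3.8}
$$
*Set $L=C_S\max\{1+\Lambda_1C_D^2,\ 2\sqrt{\Lambda_1}K\}$. Then $T$ is invertible, and for every $\mathbf r_0$ and every $m$*
$$
\boxed{\ \|\mathbf r_m\|_\Omega\le2\bigl(3+\sqrt{\Lambda_1}C_D\bigr)L\,(\tanh3L)^{4m}\,\|\mathbf r_0\|_\Omega .\ } \tag{3.9}
$$

**Remark 3.4.** Condition (3.7) implies (2.5). The constant $C_{DF}$ does not enter (3.9), and neither do the norms of $A$ and $B_j$. Since $(\tanh3L)^4\le\exp(-8e^{-6L})$, the relative residual is below $\mathrm{tol}$ once $m\ge\frac18e^{6L}\log\bigl(2(3+\gamma)L/\mathrm{tol}\bigr)$.

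*Proof of Theorem 3.3.* Multiplying $A$ and all $B_j$ by $C_{\mathrm{stab}}$ changes neither $T$ nor $K$. We may thus assume $C_{\mathrm{stab}}=1$, so that $\|Zx\|_*\le K\|x\|$. Taking $s=1$ in (3.8) shows that $C_S\ge1$, hence $L\ge1$.

Let $\eta=\pi^2/(24L)$. For $\omega$ in the strip $\Sigma=\{|\operatorname{Im}\omega|<\eta\}$, set
$$
s=\sin^2\omega,\quad c=\cos^2\omega,\quad\theta=\sinh(2|\operatorname{Im}\omega|),\qquad S_s=cS+sI,\quad T_s=cT+sI .
$$
By convexity, $\theta\le\sinh(\pi^2/12)/L\le1/L$.

*Step 1: the diagonal part.* Let $s_0=\sin^2(\operatorname{Re}\omega)\in[0,1]$. Integrating $|\sin2\omega|\le\cosh(2\operatorname{Im}\omega)$ along a vertical segment gives $|s-s_0|\le\theta/2$. Hence
$$
\|S_s-S_{s_0}\|\le\frac{1+\gamma^2}{2L}\le\frac1{2C_S},
$$
and a Neumann series gives $\|S_s^{-1}\|\le\beta:=2C_S$. Since $S_s^*=S_{\bar s}$ and $\Sigma$ is symmetric about the real axis, $S_s^{-1}$ is also bounded by $\beta$ in the dual norm. The definition of $L$ yields
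$$
\theta\beta\kappa\le1. \tag{3.10}
$$

*Step 2: a resolvent estimate.* We claim that $T_s$ is invertible on $\Sigma$ and that
$$
\|TT_s^{-1}\|\le2(3+\gamma)L . \tag{3.11}
$$
At the isolated points where $c=0$ we have $T_s=I$, and the bound will follow by continuity. So let $c\ne0$ and $t=\tan\omega$. Given $U\in\mathbb C^n$, define
$$
G=T_sU,\qquad U_0=S_s^{-1}G,\qquad U_1=U-U_0,
$$
$$
e=ZRU_0,\qquad f=AU_1,\qquad w=B^{-1}(Jf+e).
$$
Then $\|U_0\|\le\beta\|G\|$ and $\|e\|_*\le\kappa\beta\|G\|$. By (3.1),
$$
TU=J^TB^{-1}(BJU_0+e+Jf)=SU_0+J^Tw . \tag{3.12}
$$
Inserting this into $cTU+sU=S_sU_0$ gives
$$
cJ^Tw+sU_1=0 . \tag{3.13}
$$

We use (3.13) twice. First, (3.6) reads $AJ^T=R^TBD=J^TB-R^TZ$. Applying $A$ to (3.13) therefore gives $S_sf=c(R^TZw-J^Te)$. By (3.3) and Step 1,
$$
\|f\|_*\le|c|\,\beta\,(\kappa\|w\|+\gamma\|e\|_*). \tag{3.14}
$$
This estimate of $AU_1$ takes the place of a continuity bound for $A$.

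Second, (3.13) says that $J^Tw=-t^2U_1$, so $(Bw,w)=-\bar t^{\,2}(f,U_1)+(e,w)$. Adding $|t|^2(f,U_1)$ to both sides,
$$
(Bw,w)+|t|^2(AU_1,U_1)=\bar t\,(t-\bar t)(f,U_1)+(e,w).
$$
Put $y=|t|\,\|U_1\|$ and $\mathcal E=(\|w\|^2+y^2)^{1/2}$. We take real parts and use (3.7), (3.14), (3.10) and the identity $2|c|\,|\operatorname{Im}t|=\theta$:
$$
\begin{aligned}
\mathcal E^2&\le2|\operatorname{Im}t|\,\|f\|_*\,y+\|e\|_*\|w\|\\
&\le\theta\beta\kappa\,\|w\|y+\theta\beta\gamma\,\|e\|_*y+\|e\|_*\|w\|\\
&\le\tfrac12\mathcal E^2+(1+\theta\beta\gamma)\|e\|_*\,\mathcal E .
\end{aligned}
$$
With (3.10) again,
$$
\|w\|\le\mathcal E\le2(1+\theta\beta\gamma)\kappa\beta\|G\|\le2\beta(\kappa+\gamma)\|G\| .
$$

If $G=0$, then $U_0$, $e$ and $w$ vanish. So $f=0$ by (3.14), and $U_1=0$ by (3.7). Thus $T_s$ is invertible, and in particular so is $T=T_0$. Finally, (3.12) gives $\|TU\|\le\beta(3\gamma^2+2\gamma\kappa)\|G\|\le(6+2\gamma)L\|G\|$, which is (3.11).

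*Step 3: from the resolvent to GMRES.* By (2.1), $\mathbf r_m$ is $F_\Omega$-orthogonal to $T\mathbf r_0,\dots,T^m\mathbf r_0$, and $\mathbf r_0-\mathbf r_m$ lies in their span. The function
$$
\Phi(\omega)=(F_\Omega TT_s^{-1}\mathbf r_0,\mathbf r_m)
$$
is holomorphic on $\Sigma$, and $\Phi(0)=\|\mathbf r_m\|^2$. Near $\omega=\pm\pi/2$,
$$
TT_s^{-1}=s^{-1}\sum_{k\ge0}(-c/s)^kT^{k+1}.
$$
By orthogonality $\Phi=O(c^m)$ there, so $\Phi$ has zeros of order at least $2m$ at both points.

The map $\omega\mapsto\tanh(\pi\omega/(4\eta))$ sends $\Sigma$ conformally onto the unit disc, $0$ to $0$, and $\pm\pi/2$ to $\pm\tanh3L$. Dividing by the corresponding Blaschke factors and applying the maximum principle, we obtain
$$
\|\mathbf r_m\|^2\le(\tanh3L)^{4m}\sup_\Sigma|\Phi|\le(\tanh3L)^{4m}\,2(3+\gamma)L\,\|\mathbf r_0\|\,\|\mathbf r_m\| .
$$
This proves (3.9). ∎

It is enough for the assumptions to hold after scaling the rows and columns. The scaling is used only in the analysis.

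**Corollary 3.5.** *Let $E,E'$ be invertible diagonal matrices, $E_j=R_jER_j^T$ and $E_j'=R_jE'R_j^T$. Suppose that $\hat A=E'AE$ and $\hat B_j=E_j'B_jE_j$ satisfy the assumptions of Theorem 3.3. Then GMRES for the original matrix $T$ satisfies (3.9), with the constants of the scaled matrices and an extra factor $\|E\|_\Omega\|E^{-1}\|_\Omega$.*

*Proof.* We have $R_jE=E_jR_j$ and $E_jD_j=D_jE_j$, and likewise for $E'$. So the scaled preconditioned matrix is $\hat T=E^{-1}TE$. Let $q$ be the $m$-th GMRES polynomial for $\hat T$ and $E^{-1}\mathbf r_0$. By (2.1), $\|\mathbf r_m\|\le\|q(T)\mathbf r_0\|\le\|E\|\,\|q(\hat T)E^{-1}\mathbf r_0\|$, and Theorem 3.3 bounds the last norm. ∎

The same commutation rules show that (2.2) and (3.6) are invariant under such scalings.

### 3.1 Comments on the assumptions of Theorem 3.3

Condition (3.6) asks of the columns what (2.2) asks of the rows. For finite elements both hold for the same reason; see Lemma 4.2.

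Condition (3.8) concerns only the partition of unity and the norm. It is automatic when $\Lambda_1C_{DF}<2$. Indeed, Theorem 3.1 with $A=I$ and $B_j=I$ has $K=0$ and $T=S$, and it gives $C_S=\Lambda_1/(1-\Lambda_1^2C_{DF}^2/4)$. Lemma 4.3 estimates $C_S$ without any smallness condition.

The matrix $S$ cannot be ignored. Adding $i\lambda I$, $\lambda\in\mathbb R$, to $A$ and to all $B_j$ preserves every assumption and every constant, while $T\to S$ as $\lambda\to\infty$. This also shows that the assumptions allow arbitrarily large skew-Hermitian parts.

### 3.2 Sharpness of the bounds

The constant $1$ in the condition of Theorem 3.1 cannot be increased.

**Proposition 3.6.** *For every integer $k\ge1$ and every $\mu>0$, there are matrices satisfying Assumption 2.1 with $\Lambda_1=k(1+\mu)$, $K=1/k$ and $C_{DF}=0$, such that $A$ is invertible and $M^{-1}=0$.*

*Proof.* Take $n=2$, $N=2k$, $R_j=F_\Omega=I$ and $A=B_j=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. For $j\le k$ let $D_j=\operatorname{diag}(1/k,0)$ and $F_{\Omega_j}=\operatorname{diag}(1,\mu)$. For $j>k$ exchange the two diagonal entries in both matrices.

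Then (2.2) holds, $\sum_jF_{\Omega_j}=k(1+\mu)I$, and $C_{DF}=0$. In the local norms, $\|B_jU\|_*=\|U\|/\sqrt\mu$ and $\|[D_j,B_j]U\|_*=\|U\|/(k\sqrt\mu)$. Hence $K=1/k$. Finally, $D_jB_j^{-1}D_j=0$ for every $j$. ∎

This example also satisfies (3.6), and (3.8) with $C_S=k$. Multiplying $A$ and $B_j$ by $i$ makes them skew-Hermitian. So (3.7) cannot be weakened to non-negativity of the real parts together with (2.5).

When the other constants are fixed, Theorem 3.3 halves the residual in at most $e^{O(K)}$ iterations as $K\to\infty$. This order is attained.

**Proposition 3.7.** *For every $K>0$ and $m\ge1$, there are matrices satisfying the assumptions of Theorem 3.3 with this $K$ and with $\Lambda_1=2$, $C_D=C_S=C_{\mathrm{stab}}=1$, $C_{DF}=0$, and there is $\mathbf r_0\neq0$, such that*
$$
\|\mathbf r_m\|_\Omega\ge\bigl(\tanh(\pi K/4)\bigr)^m\|\mathbf r_0\|_\Omega\ge\bigl(1-2me^{-\pi K/2}\bigr)\|\mathbf r_0\|_\Omega .
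$$

*Proof.* Take $N=2$, with all restriction and norm matrices equal to the identity. We use direct sums of the blocks
$$
A=B_1=B_2=\begin{pmatrix}p&K\\-K&p\end{pmatrix},\quad\operatorname{Re}p=1,\qquad D_1=\operatorname{diag}(1,0),\quad D_2=\operatorname{diag}(0,1).
$$
The Hermitian part of $A$ is $I$, $S=I$, and $\|[D_j,B_j]\|=K$. So the constants are as stated.

On a block, $M^{-1}=p(p^2+K^2)^{-1}I$, and $T$ has the eigenvalues $p/(p\mp iK)$. For any $s$ with $\operatorname{Im}s=\mp1/K$, the choice $p=\pm iKs$ therefore produces the eigenvalue $z(s)=s/(s-1)$.

Let $\varpi$ be the harmonic measure at $0$ of the strip $|\operatorname{Im}s|<1/K$. If $\deg q\le m$ and $q(0)=1$, the function
$$
s\mapsto q(z(s))\,\tanh^m\bigl(\pi K(1-s)/4\bigr)
$$
has a removable singularity at $s=1$ and is bounded and holomorphic on the closed strip. Its second factor has modulus $1$ on the boundary. The Poisson formula and the Cauchy–Schwarz inequality give
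$$
\tanh^{2m}(\pi K/4)\le\int|q(z(s))|^2\,d\varpi(s).
$$

The Richter–Tchakaloff theorem (see [1]) states that the integrals of finitely many integrable functions against a probability measure are reproduced by a probability measure with finitely many atoms in the same set. We apply it to the bounded functions $z^k\bar z^{\,l}$, $0\le k,l\le m$, and obtain atoms $s_i$ with weights $\varpi_i$.

Take one block per atom, with a unit eigenvector $V_i$ for $z(s_i)$, and let $\mathbf r_0=\sum_i\sqrt{\varpi_i}\,V_i$. Then $\|\mathbf r_0\|=1$ and $\|q(T)\mathbf r_0\|^2=\int|q(z)|^2d\varpi$ for every such $q$. This proves the first inequality. The second follows from $\tanh x\ge1-2e^{-2x}$ and Bernoulli's inequality. ∎

For $K>2$, the eigenvalues $z(\frac12\pm\frac iK)$ and $z(2\pm\frac iK)$ form two conjugate pairs on opposite sides of the imaginary axis. Theorem 3.3 thus covers matrices whose field of values contains the origin in every inner product.

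## 4 The reaction-convection-diffusion equation

On a bounded polyhedral domain $\Omega\subset\mathbb R^d$ we consider the problem of [2],
$$
\begin{cases}
c_0u+\operatorname{div}(\mathbf au)-\operatorname{div}(\nu\nabla u)=f&\text{in }\Omega,\\
\nu\,\partial_nu-\frac12\mathbf a\cdot\mathbf n\,u+\alpha u=g&\text{on }\Gamma_R,\\
u=0&\text{on }\Gamma_D .
\end{cases}
$$
The coefficients and $\operatorname{div}\mathbf a$ are real and bounded, $\operatorname{ess\,inf}\nu>0$, and $\alpha\ge0$ is given on $\Gamma_R$ and on the subdomain interfaces. The effective reaction $\tilde c=c_0+\frac12\operatorname{div}\mathbf a$ may have either sign. For $\mathcal O\in\{\Omega,\Omega_1,\dots,\Omega_N\}$, and for a weight $\sigma$ bounded above and below by positive constants, let
$$
a_{\mathcal O}(u,v)=\int_{\mathcal O}\Bigl(\tilde cu\bar v+\tfrac12(\mathbf a\cdot\nabla u)\bar v-\tfrac12u\,\mathbf a\cdot\nabla\bar v+\nu\nabla u\cdot\nabla\bar v\Bigr)+\int_{\partial\mathcal O\setminus\Gamma_D}\alpha u\bar v,
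$$
$$
\|v\|_{\sigma,\mathcal O}^2=\int_{\mathcal O}\bigl(\sigma|v|^2+\nu|\nabla v|^2\bigr).
$$

We use continuous Lagrange elements of a fixed degree $k\ge1$ that vanish on $\Gamma_D$, with nodes $\mathbf x_i$ and nodal interpolant $\Pi$. The mesh is simplicial, conforming and shape regular, and it resolves $\Gamma_D$ and the subdomains. The local spaces consist of the restrictions to $\overline\Omega_j$. The forms above define $A$ and $B_j$, and the norms define $F_\Omega$ and $F_{\Omega_j}$.

The entries of $D_j$ are the nodal values of continuous functions $\chi_j\ge0$ with $\sum_j\chi_j=1$. Each $\chi_j$ vanishes on every closed element not contained in $\overline\Omega_j$. Let $\Lambda_1$ be the largest number of subdomains containing one element. Below, $C$ depends only on $d$, $k$, the shape regularity and $\Lambda_1$.

Let $\phi$ be a real continuous function that is affine on each element; the choice $\phi=0$ is allowed. We shall apply Corollary 3.5 with $E=\operatorname{diag}(e^{\phi(\mathbf x_i)})$ and $E'=E^{-1}$. The scaled matrices represent the forms
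$$
\hat a_{\mathcal O}(u,v)=a_{\mathcal O}\bigl(\Pi(e^\phi u),\Pi(e^{-\phi}v)\bigr).
$$

For an element $\tau$ of diameter $h_\tau$, let $\nu_\tau^\pm$ and $\sigma_\tau^\pm$ be the essential suprema and infima of $\nu$ and $\sigma$. Let $\alpha_\tau$ be the supremum of $\alpha$ on the faces of $\tau$ where it is given, or $0$ if there are none. With $\operatorname{osc}=\max-\min$, define
$$
b_\tau=\|\mathbf a\|_{L^\infty(\tau)}+\alpha_\tau+h_\tau\|\tilde c\|_{L^\infty(\tau)},\qquad\tilde\nu_\tau=\nu_\tau^++\frac{b_\tau^2h_\tau^2}{\nu_\tau^-},
$$
$$
g_\tau=h_\tau^{-1}\max_j\operatorname{osc}_\tau\chi_j,\qquad\ell_\tau=\bigl|\nabla\phi|_\tau\bigr| .
$$
Note that $h_\tau g_\tau\le1$.

**Assumption 4.1.** There are $P\ge1$ and $Q\ge0$ such that, on every element $\tau$,
$$
h_\tau\ell_\tau\le1,\qquad\sigma_\tau^+\le P^2\sigma_\tau^-,\qquad\nu_\tau^+(g_\tau+\ell_\tau)^2\le P^2\sigma_\tau^-,\qquad b_\tau g_\tau\le Q\sigma_\tau^-, \tag{4.1}
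$$
$$
\tilde c+\mathbf a\cdot\nabla\phi-C_0\tilde\nu_\tau\ell_\tau^2\ge\sigma\quad\text{a.e.} \tag{4.2}
$$
The constant $C_0\ge1$ is fixed in the proof of Lemma 4.4. It depends only on $d$, $k$ and the shape regularity.

The numbers $P$ and $Q$ need not be small.

### 4.1 Estimates for the assumptions of Theorem 3.3

The commutator estimate in [2] uses the continuity constant of the local form, and it blows up as $\nu\to0$ on a fixed mesh. We avoid this by working element by element.

Write $\|\cdot\|_\tau$ for the $L^2(\tau)$ norm. Equivalence of norms on the reference simplex (see [6]) gives, for polynomials $v$ of degree at most $k$ and continuous $\xi$,
$$
\|\Pi(\xi v)\|_\tau\le C\max_\tau|\xi|\,\|v\|_\tau,\qquad h_\tau\|\nabla v\|_\tau+h_\tau^{1/2}\|v\|_{L^2(\partial\tau)}\le C\|v\|_\tau . \tag{4.3}
$$
We fix a point $\mathbf x_\tau$ in each element.

**Lemma 4.2** (Consistency). *The identities (2.2) and (3.6) and the first inequality in (2.3) hold.*

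*Proof.* If $\chi_j(\mathbf x_i)\ne0$, every element containing $\mathbf x_i$ lies in $\overline\Omega_j$. The basis function $\varphi_i$ is then supported in $\overline\Omega_j$ and vanishes on its interface. Hence $a_\Omega(u,\varphi_i)=a_{\Omega_j}(u,\varphi_i)$ and $a_\Omega(\varphi_i,u)=a_{\Omega_j}(\varphi_i,u)$ for all $u$, and likewise for the inner products. These are the required equalities of rows and columns. The inequality holds because each element is counted at most $\Lambda_1$ times. ∎

**Lemma 4.3** ($C_D$, $C_S$ and the scaling). *Under (4.1), $C_D\le CP$, $C_S\le CP$ and $\|E\|_\Omega\|E^{-1}\|_\Omega\le CP^2e^{\operatorname{osc}_\Omega\phi}$.*

*Proof.* Suppose that $|\xi|\le\rho$ and $\operatorname{osc}_\tau\xi\le\rho h_\tau(g_\tau+\ell_\tau)$ on every $\tau$. We write $\Pi(\xi v)=\xi(\mathbf x_\tau)v+\Pi\bigl((\xi-\xi(\mathbf x_\tau))v\bigr)$ in the gradient term and use (4.3):
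$$
\|\Pi(\xi v)\|_{\sigma,\tau}^2\le C\rho^2\Bigl(\int_\tau\nu|\nabla v|^2+\bigl(\sigma_\tau^++\nu_\tau^+(g_\tau+\ell_\tau)^2\bigr)\|v\|_\tau^2\Bigr)\le C\rho^2P^2\|v\|_{\sigma,\tau}^2 .
$$
We sum this over the elements, for three choices of $\xi$.

- For $C_D$, take $\xi=\chi_j$ and $\rho=1$.
- For $E^{\pm1}$, take $\xi=e^{\pm\phi}$ and $\rho=\max_{\overline\Omega}e^{\pm\phi}$.
- For $C_S$, take $\xi=((1-s)\sum_j\chi_j^2+s)^{-1}$. Since $\sum_j\chi_j^2\ge1/\Lambda_1$ and $\operatorname{osc}_\tau\sum_j\chi_j^2\le2h_\tau g_\tau$, we may take $\rho=2\Lambda_1^2$. ∎

Let $a_\tau$ and $\hat a_\tau$ be the contributions of $\tau$ to $a_{\mathcal O}$ and $\hat a_{\mathcal O}$, boundary faces included. Let $d_\tau$ be the diffusion term of $a_\tau$, and $n_\tau$ the sum of its two convection terms. The form $n_\tau$ is skew-Hermitian, and $a_\tau-n_\tau$ is Hermitian. By (4.3),
$$
|d_\tau(u,v)|\le C\nu_\tau^+h_\tau^{-2}\|u\|_\tau\|v\|_\tau,\qquad|(a_\tau-d_\tau)(u,v)|\le Cb_\tau h_\tau^{-1}\|u\|_\tau\|v\|_\tau . \tag{4.4}
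$$

The form $\hat a_\tau$ is unchanged if $\phi$ is replaced by $\phi_\tau=\phi-\phi(\mathbf x_\tau)$, and $|\phi_\tau|\le h_\tau\ell_\tau\le1$ on $\tau$. Put $Yu=\Pi(\phi_\tau u)$. From $e^{\pm\phi_\tau}=1\pm\phi_\tau+O(h_\tau^2\ell_\tau^2)$, (4.3), (4.4) and $b_\tau h_\tau\le\tilde\nu_\tau$, we get
$$
|\hat a_\tau(u,v)-a_\tau(u,v)-a_\tau(Yu,v)+a_\tau(u,Yv)|\le C\tilde\nu_\tau\ell_\tau^2\|u\|_\tau\|v\|_\tau . \tag{4.5}
$$
Using only $e^{\pm\phi_\tau}=1+O(h_\tau\ell_\tau)$, we get in the same way
$$
|(\hat a_\tau-d_\tau)(u,v)|\le C(b_\tau+\nu_\tau^+\ell_\tau)h_\tau^{-1}\|u\|_\tau\|v\|_\tau . \tag{4.6}
$$

**Lemma 4.4** (Coercivity). *Under Assumption 4.1, the scaled matrices satisfy (3.7) with $C_{\mathrm{stab}}=2$.*

*Proof.* The Hermitian part of $a_\tau$ contributes a purely imaginary number to $a_\tau(Yu,u)-a_\tau(u,Yu)$. With $e=Yu-\phi_\tau u$, it follows that
$$
\operatorname{Re}\bigl(a_\tau(Yu,u)-a_\tau(u,Yu)\bigr)=2\operatorname{Re}n_\tau(Yu,u)=\int_\tau(\mathbf a\cdot\nabla\phi)|u|^2+2\operatorname{Re}n_\tau(e,u).
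$$
Since $\phi_\tau$ is affine, $e$ does not change when we subtract from $u$ its mean value on $\tau$. So (4.3) and the Poincaré inequality give $\|e\|_\tau+h_\tau\|\nabla e\|_\tau\le Ch_\tau^2\ell_\tau\|\nabla u\|_\tau$. With (4.3) again,
$$
2|n_\tau(e,u)|\le Cb_\tau h_\tau\ell_\tau\|\nabla u\|_\tau\|u\|_\tau\le\tfrac12\nu_\tau^-\|\nabla u\|_\tau^2+C\tilde\nu_\tau\ell_\tau^2\|u\|_\tau^2 .
$$
Since $\alpha\ge0$, we have $\operatorname{Re}a_\tau(u,u)\ge\int_\tau(\tilde c|u|^2+\nu|\nabla u|^2)$. Together with (4.5), this gives
$$
\operatorname{Re}\hat a_\tau(u,u)\ge\int_\tau\Bigl(\bigl(\tilde c+\mathbf a\cdot\nabla\phi-C_0\tilde\nu_\tau\ell_\tau^2\bigr)|u|^2+\tfrac12\nu|\nabla u|^2\Bigr)
$$
for some $C_0\ge1$. So far only $h_\tau\ell_\tau\le1$ has been used, and this inequality defines $C_0$. By (4.2) its right-hand side is at least $\frac12\|u\|_{\sigma,\tau}^2$. Summing over $\tau\subset\overline{\mathcal O}$ concludes the proof. ∎

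**Lemma 4.5** ($C_{DB,j}$). *Under (4.1), the scaled matrices satisfy $C_{DB,j}\le C(P^2+Q)$.*

*Proof.* Let $U,V$ be the vectors of two local finite element functions $u,v$. Then
$$
([D_j,\hat B_j]U,V)=\sum_{\tau\subset\overline\Omega_j}\bigl(\hat a_\tau(u,\Pi(\chi_jv))-\hat a_\tau(\Pi(\chi_ju),v)\bigr).
$$
In each term we may replace $\chi_j$ by $\xi=\chi_j-\chi_j(\mathbf x_\tau)$, because the constant cancels. By (4.3),
$$
\|\Pi(\xi v)\|_\tau\le Ch_\tau g_\tau\|v\|_\tau,\qquad\|\nabla\Pi(\xi v)\|_\tau\le Cg_\tau\|v\|_\tau .
$$
The contribution of $d_\tau$ is therefore at most
$$
C\sqrt{\nu_\tau^+}\,g_\tau\bigl(\|\sqrt\nu\nabla u\|_\tau\|v\|_\tau+\|u\|_\tau\|\sqrt\nu\nabla v\|_\tau\bigr)\le CP\|u\|_{\sigma,\tau}\|v\|_{\sigma,\tau}.
$$
By (4.6), the contribution of $\hat a_\tau-d_\tau$ is at most
$$
C(b_\tau+\nu_\tau^+\ell_\tau)g_\tau\|u\|_\tau\|v\|_\tau\le C(Q+P^2)\|u\|_{\sigma,\tau}\|v\|_{\sigma,\tau}.
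$$
We sum over the elements with the Cauchy–Schwarz inequality. ∎

### 4.2 Summary of the constants

The lemmas give $C_D,C_S\le CP$ and $K\le C(P^2+Q)$, so $L\le CP(P^2+Q)$. Corollary 3.5 and Remark 3.4 now yield the following result.

**Theorem 4.6.** *Under Assumption 4.1, the matrices $A$, $B_j$ and $T$ are invertible, and GMRES in the norm $\|\cdot\|_{\sigma,\Omega}$ satisfies*
$$
\|\mathbf r_m\|_\Omega\le CP^4(P^2+Q)\,e^{\operatorname{osc}_\Omega\phi}\,\bigl(\tanh\bigl(CP(P^2+Q)\bigr)\bigr)^{4m}\|\mathbf r_0\|_\Omega .
$$
*In particular, a relative residual $\mathrm{tol}\in(0,1)$ is reached within*
$$
e^{CP(P^2+Q)}\bigl(1+\operatorname{osc}_\Omega\phi+\log(1/\mathrm{tol})\bigr)
$$
*iterations.*

The first consequence is in the setting and the norm of [2], where $\delta$ denotes the overlap.

**Corollary 4.7** (Positive reaction). *Suppose that $0<\tilde c_-\le\tilde c\le\tilde c_+$, $\nu\le\nu_+$ and $|\nabla\chi_j|\le C_{\mathrm{dPU}}/\delta$. Then Theorem 4.6 holds with $\phi=0$, $\sigma=\tilde c$ and*
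$$
P=\max\Bigl\{\sqrt{\frac{\tilde c_+}{\tilde c_-}},\ \frac{C_{\mathrm{dPU}}}{\delta}\sqrt{\frac{\nu_+}{\tilde c_-}}\Bigr\},\qquad Q=C_{\mathrm{dPU}}\frac{\|\mathbf a\|_\infty+\|\alpha\|_\infty}{\tilde c_-\delta}+\frac{\tilde c_+}{\tilde c_-}.
$$

*Proof.* Here $\ell_\tau=0$, so (4.2) holds. Condition (4.1) follows from $g_\tau\le C_{\mathrm{dPU}}/\delta$ and $h_\tau g_\tau\le1$. ∎

The two ratios that must be small in [2] may thus have any size. The rate depends neither on the mesh size, nor on $N$, nor on a lower bound for $\nu$, and the flow may recirculate.

Without recirculation, a non-zero $\phi$ removes the dependence on $1/\tilde c_-$.

**Corollary 4.8** (Flows without recirculation). *Let $a_0>0$, $\Theta\ge1$, $0<\delta\le H$ and $\varepsilon=1/(4C_0\Theta)$. Suppose that on every element*
$$
h_\tau\le\delta,\qquad g_\tau\le\frac\Theta\delta,\qquad b_\tau\le\Theta a_0,\qquad\tilde\nu_\tau\le\Theta a_0\delta,\qquad\tilde c\ge-\frac{\varepsilon a_0}{4H}.
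$$
*Then the following hold, with $C_\Theta$ depending only on $\Theta$, $d$, $k$, the shape regularity and $\Lambda_1$.*

*(i) Suppose that a continuous, elementwise affine function $\psi$ satisfies $|\nabla\psi|\le1$ and $\mathbf a\cdot\nabla\psi\ge a_0$. Take $\sigma=\varepsilon a_0/(2\delta)$. Then GMRES needs at most*
$$
C_\Theta\bigl(1+\delta^{-1}\operatorname{osc}_\Omega\psi+\log(1/\mathrm{tol})\bigr)\quad\text{iterations.}
$$

*(ii) Suppose that $\mathbf a\cdot\mathbf e_1\ge a_0$, that $\Omega\subset\{0<x_1<NH\}$, and that $\Omega_j=\Omega\cap\{(j-1)H-\frac\delta2<x_1<jH+\frac\delta2\}$. Take $\sigma=\varepsilon a_0/(2\delta)$ in the overlaps and $\sigma=\varepsilon a_0/(2H)$ elsewhere. Then, whatever the ratio $H/\delta$, GMRES needs at most*
$$
C_\Theta\bigl(N+\log(1/\mathrm{tol})\bigr)\quad\text{iterations.}
$$

*Proof.* In case (i), let $\lambda=1/\delta$ and $\phi=\varepsilon\psi/\delta$.

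In case (ii), let $\lambda(x_1)=1/\delta$ if $|x_1-jH|<\delta/2$ for some $1\le j<N$, and $\lambda(x_1)=1/H$ otherwise. Let $\phi=\varepsilon\int_0^{x_1}\lambda$, so that $\operatorname{osc}_\Omega\phi\le2N$. Since the mesh resolves the subdomains, $\lambda$ is constant on each element. Outside the overlaps $g_\tau=0$.

In both cases, on each element,
$$
\tfrac1H\le\lambda\le\tfrac1\delta,\qquad\sigma=\tfrac12\varepsilon a_0\lambda,\qquad\ell_\tau\le\varepsilon\lambda,\qquad g_\tau\le\Theta\lambda,\qquad\mathbf a\cdot\nabla\phi\ge\varepsilon a_0\lambda .
$$
We have $C_0\tilde\nu_\tau\ell_\tau^2\le C_0\Theta\varepsilon^2a_0\lambda=\varepsilon a_0\lambda/4$ and $\tilde c\ge-\varepsilon a_0\lambda/4$, so (4.2) holds. Moreover,
$$
h_\tau\ell_\tau\le1,\qquad\nu_\tau^+(g_\tau+\ell_\tau)^2\le4\Theta^3a_0\lambda,\qquad b_\tau g_\tau\le\Theta^2a_0\lambda .
$$
So (4.1) holds with $P^2=8\Theta^3/\varepsilon$ and $Q=2\Theta^2/\varepsilon$, and Theorem 4.6 applies. ∎

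For constant $\nu$ and mesh size $h$, the condition on $\tilde\nu_\tau$ amounts to $a_0h^2/\delta\lesssim\nu\lesssim a_0\delta$. An overlap of a few mesh layers is allowed.

The linear growth in (ii) is consistent with [2, Table 4]. For $\mathbf a=(1,0)$ and $c_0=\nu=10^{-3}$, that table reports $8,10,16,24,40,71$ iterations for $N=2,4,\dots,64$. Those runs use SUPG stabilization and right preconditioning, which are not covered here.

The constants in our bounds are too large to predict actual iteration counts. The examples of Section 3.2 are algebraic, and we do not know whether a recirculating flow can attain the exponential growth in $Q$.
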